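\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\head}[1]{\smallskip\noindent\underline{\textit{#1:}}\ }
\newcommand{\sle}[1]{\stackrel{\rm (#1)}{\leq}}

\begin{document}

\title{Universal Source Encryption with Stationary Keys:\\
Minimax Leakage under Bounded Per-Letter Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oohama and Santoso constructed a deterministic cipher of rate $R$ that is secure for every memoryless key of entropy above $R$. We determine what universality costs when the key letters are dependent. The key is an unknown stationary process over $q$ letters, and the adversary may hold jointly stationary side information. Given that information, a block of $n$ key letters has min-entropy at least $nR'$ with $R'>R$, and each letter shares at most $\rho$ bits of information with its entire past. Leakage is the unnormalized mutual information for the worst plaintext distribution. For $R'+2\rho\leq\log q$, we prove that the minimax leakage of deterministic ciphers converges to a constant $\Lambda(\rho)$: the largest capacity of a channel whose rows have total divergence at most $\rho$ from a common distribution. In the same range, the best cipher that adds a hashed key to the message leaks exactly $\rho$ bits in the limit. This is strictly worse for $\rho>0$, since $\Lambda(\rho)\leq0.531\rho$ and $\Lambda$ grows only logarithmically. We also obtain the minimax distinguishing advantage in closed form. The optimal cipher comes from a non-constructive argument and does not depend on $\rho$ or $R'$. Its leakage vanishes for each fixed stationary key that admits vanishing leakage at some rate above $R$.
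\end{abstract}

\section{Introduction}

Data sent over a public line are usually compressed and then encrypted. Shannon's theory of secrecy \cite{Shannon} is simplest when the shared key is uniform, but physical key generators are imperfect and their statistics are seldom known. Oohama and Santoso \cite{OS} studied keys drawn from an unknown discrete memoryless source. Their cipher applies an affine map to $n$ key letters and adds the result to the compressed plaintext. One such cipher of rate $R$ has exponentially small leakage for every memoryless key of entropy above $R$. They also proved a strong converse, by which tolerating a constant leakage $\delta$ brings no gain in rate. A variable-length version appears in \cite{OSvar}.

This paper asks how much of that universality survives when the key letters depend on each other in an unknown way.

Earlier work covers structured dependence and arbitrary dependence. For Markov sources of bounded order, uniform bits can be extracted without knowing the parameters \cite{Elias,SW}, and there are deterministic extractors for sources generated in small space \cite{KRVZ}. At the other extreme, McInnes and Pinkas \cite{MP} showed that for any deterministic cipher, some key that is only two bits short of full min-entropy makes two messages perfectly distinguishable. Dodis and Spencer \cite{DS} and Bosley and Dodis \cite{BD} compared encryption with extraction for general classes of keys.

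Stationary keys lie between these cases. The deterministic generators of Visweswariah, Kulkarni and Verd\'u \cite{VKV} and of Garivier \cite{Garivier} produce outputs with entropy deficiency $o(n)$. Ryabko \cite{Ryabko} gave per-letter secrecy bounds for the Vernam cipher with an ergodic key. These guarantees control the leakage divided by $n$. Zhou and Bruck \cite{ZB} extract nearly uniform bits from ergodic sources with the help of a uniform seed.

We determine the total leakage. Suppose that each key letter shares at most $\rho$ bits of information with its past, so that memoryless keys have $\rho=0$. The dependence may have any range. Suppose also that the key block has min-entropy at least $nR'$, where $R'>R$. Such a key may have about $n\rho$ bits less entropy than a memoryless key with the same marginal. We show that one deterministic cipher nevertheless leaks at most $\Lambda(\rho)+o(1)$ bits about the whole plaintext, whatever the plaintext distribution, where
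\begin{equation}\label{eq:Lambda}
\Lambda(\rho)\coloneqq\sup\Bigl\{{\rm Cap}(W):\ \sum_{j=1}^{J}D(W_j\|\mu)\leq\rho\Bigr\}.
\end{equation}
Here the supremum is over all finite channels $W$ with rows $W_1,\dots,W_J$ and all distributions $\mu$ on their output alphabets, and ${\rm Cap}$ denotes capacity. Provided that $R'+2\rho\leq\log q$, where $q$ is the size of the key alphabet, we prove that no deterministic cipher does better.

In this range, two features of the memoryless theory disappear as soon as $\rho>0$. First, the tolerated leakage $\delta$ matters, with a sharp threshold at $\Lambda(\rho)$. Second, adding a hashed key is no longer optimal. The best cipher of that form, affine or not, leaks $\rho$ bits, which is at least $1.88$ times the optimum.

A union bound over types, as in \cite{OS}, is unavailable because stationary laws of $n$ letters have exponentially many parameters. We use instead that a stationary key which biases the cipher on one window of $n$ letters must bias it equally on every shifted window. For a random cipher, each of these biases costs the key a separate amount of entropy. To prove this for all keys at once, we combine the deletion method of R\"odl and Ruci\'nski \cite{RR,JR} with a cycle decomposition of walks in the de Bruijn graph. The converse plants a random labeling of the ciphertexts along a long key word. It extends to all shifts the idea of attacking a cipher through a partition of its ciphertexts \cite{MP,DS}.

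\section{Source Encryption Framework}

\subsection{Preliminaries}

\head{Key and Side Information}
Let $\X$ be an alphabet of size $q\geq2$. A \emph{key model} $P$ is the law of a stationary process $\{(K_t,Z_t)\}_{t\in\mathbb{Z}}$, with $K_t\in\X$ and $Z_t$ in a standard Borel space. Ergodicity is not assumed. The key is $\bm K=K_1^n$. The adversary knows $P$ and observes the entire sequence $Z=\{Z_t\}_{t\in\mathbb Z}$. A constant $Z$ means that there is no side information. Put
\[
h_k\coloneqq H(K_0|K_{-k}^{-1},Z),\qquad h\coloneqq\lim_{k\to\infty}h_k .
\]
The sequence $h_k$ is nonincreasing. The \emph{per-letter dependence} of the key is
\[
\rho(P)\coloneqq h_0-h=I(K_0;K_{-\infty}^{-1}|Z).
\]

\head{Unpredictability of the Key Block}
We use the conditional min-entropy and the success probability of $N$ guesses:
\[
H_\infty(\bm K|Z)\coloneqq-\log\E\max_{v\in\X^n}\Pr\{\bm K=v|Z\},\qquad
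\beta_n(N)\coloneqq\E\max_{|\Exc|\leq N}\Pr\{\bm K\in\Exc|Z\}.
\]
They satisfy $\beta_n(N)\leq N2^{-H_\infty(\bm K|Z)}$.

\head{Other Notation}
We write $\log$ for the binary logarithm, $[L]$ for $\{1,\dots,L\}$, and $h_{\rm b}$ for the binary entropy function on $[0,1/2]$. Total variation distance $\|\cdot\|$ takes values in $[0,1]$. The $t$-th \emph{window} of a word $x$ is $x[t]\coloneqq x_t^{t+n-1}$. Throughout, $\kappa\coloneqq\lfloor\sqrt n\rfloor$.

\subsection{Basic System Description}

Fix $0<R<\log q$ and message sets $\M$ of sizes $M=M_n$ with $n^{-1}\log M\to R$. A \emph{cipher} $\Phi$ is a family of injections $\Phi_v:\M\to\C$, indexed by $v\in\X^n$, into some finite set $\C$. It is used as follows.
\begin{itemize}
\item[1)] \textit{Source Processing:} A source encoder maps the plaintext $\bm X$, which is independent of the key process and of $Z$, to a message $S\in\M$. The sender computes $C=\Phi_{\bm K}(S)$.
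\item[2)] \textit{Transmission:} The ciphertext $C$ is public, so the adversary holds $(C,Z)$.
\item[3)] \textit{Sink Node Processing:} The receiver inverts $\Phi_{\bm K}$ and applies the source decoder to $S$.
\end{itemize}
As in \cite{OS}, the sender has no randomness besides the key. Every system allowed in \cite{OS} is a cipher in our sense on its set of correctly decoded plaintexts \cite[Property~1]{OS}.

A cipher is \emph{additive} if $\C=\M$ is an abelian group and $\Phi_v(s)=s\oplus f(v)$ for an arbitrary map $f:\X^n\to\M$. The construction of \cite{OS} is additive with $f$ affine.

\section{Problem Set Up and Main Results}

\subsection{Problem Set Up}

\head{Reliability Criterion}
The receiver always recovers $S$. The error probability is therefore that of the source code, and any universal source code of rate $R$ keeps its performance. Only security remains to be studied.

\head{Security Criteria}
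Let $V_s$ be the law of $(\Phi_{\bm K}(s),Z)$. We define the leakage and the distinguishing advantage by
\[
\Delta(\Phi|P)\coloneqq\max_{p_S}I(S;C,Z),\qquad
\tau(\Phi|P)\coloneqq\max_{s,s'\in\M}\|V_s-V_{s'}\|.
\]
Then $I(\bm X;C,Z)\leq\Delta(\Phi|P)$ for every plaintext distribution and every source encoder. Maximum mutual information is also the criterion of \cite{OS22}, and it is the quantity controlled by the direct part of \cite{OS}. Our converse concerns this worst case, not a fixed plaintext source.

\begin{definition}
For $\rho\geq0$ and $R<R'\leq\log q$, let $\K_n(\rho,R')$ be the class of key models with
\[
\rho(P)\leq\rho,\qquad H_\infty(\bm K|Z)\geq nR'.
\]
Let $\K_n^\circ(\rho,R')$ be the subclass of ergodic models without side information that satisfy $h\geq\log q-\rho$.
\end{definition}

\begin{definition}
The minimax leakage and the minimax advantage are
\[
\Delta_n^*\coloneqq\inf_\Phi\sup_{P\in\K_n(\rho,R')}\Delta(\Phi|P),\qquad
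\tau_n^*\coloneqq\inf_\Phi\sup_{P\in\K_n(\rho,R')}\tau(\Phi|P).
\]
We write $\Delta_n^{\rm add}$ when the first infimum is restricted to additive ciphers.
\end{definition}

\subsection{Main Results}

The results involve the function $\Lambda$ of \eqref{eq:Lambda} and the function
\[
\Theta(\rho)\coloneqq1-2h_{\rm b}^{-1}\bigl(\max\{0,1-\rho/2\}\bigr).
\]

\begin{property}\label{pr:Lambda}
The function $\Lambda$ is continuous and nondecreasing on $[0,\infty)$. Moreover:
\begin{itemize}
\item[a)] $\Lambda(\rho)\leq\rho/(e\ln2)\leq0.531\rho$ for all $\rho$, and $\Lambda(\rho)\geq\rho/2$ for $\rho\leq2$.
\item[b)] $\Lambda(\rho)/\rho\to1/(e\ln2)$ as $\rho\to0$.
\item[c)] $\Lambda(\rho)=\log\rho-\log\log\rho+o(1)$ as $\rho\to\infty$.
\end{itemize}
\end{property}

Appendix~\ref{app:Lambda} contains the proof. For a cipher with $\C=\M$, let $U$ be the uniform distribution on $\M$ and put
\[
d(s)\coloneqq D(V_s\|U\times P_Z)=\log M-H(\Phi_{\bm K}(s)|Z).
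\]
The direct theorem says that different messages draw their divergences from one common budget.

\begin{theorem}[Direct Coding Theorem]\label{th:direct}
There is a constant $c=c(q,R)$ with the following property. For all large $n$ there is a cipher $\Phi^{(n)}$ with $\C=\M$ such that, for every key model, every $1\leq J\leq\kappa$ and all distinct messages $s_1,\dots,s_J$,
\begin{equation}\label{eq:direct}
\sum_{j=1}^Jd(s_j)\leq h_\kappa-h_{n-1}+\frac{c}{\sqrt n}+cJn\,\beta_n(n^7M).
\end{equation}
\end{theorem}

We prove Theorem~\ref{th:direct} in Section~\ref{sec:direct}. Its first consequence is uniform over the class of keys.

\begin{corollary}\label{cor:upper}
For all $\rho\geq0$ and $R<R'\leq\log q$,
\[
\limsup_{n\to\infty}\Delta_n^*\leq\Lambda(\rho),\qquad
\limsup_{n\to\infty}\tau_n^*\leq\Theta(\rho),\qquad
\limsup_{n\to\infty}\Delta_n^{\rm add}\leq\rho .
\]
The first two bounds are attained by $\Phi^{(n)}$, which does not depend on $\rho$ or $R'$.
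\end{corollary}

\textit{Proof:}
On $\K_n(\rho,R')$ we have $h_\kappa-h_{n-1}\leq\rho$, and $\beta_n(n^7M)\leq n^7M2^{-nR'}$ is exponentially small. Hence the right side of \eqref{eq:direct} is at most a number $\sigma_n=\rho+O(n^{-1/2})$ that does not depend on the model.

Let $\M_0$ consist of $\kappa$ messages with the largest values of $d$. Every other message has $d(s)\leq\sigma_n/\kappa$. Given $p_S$, put $S'=S$ if $S\in\M_0$ and $S'=*$ otherwise. By convexity of divergence, the rows of the channel from $S'$ to $(C,Z)$ have total divergence at most $\sigma_n+\sigma_n/\kappa$ from $U\times P_Z$. Therefore
\[
I(S;C,Z)=I(S';C,Z)+I(S;C,Z|S')\sle{a}\Lambda(\sigma_n+\sigma_n/\kappa)+\sigma_n/\kappa .
\]
For the first term in (a), mutual information is a supremum over finite quantizations of $(C,Z)$, and quantization does not increase divergence. For the second, mutual information is at most the average divergence of the rows from any fixed distribution. Continuity of $\Lambda$ gives the first bound.

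If $S$ is uniform on $\{s,s'\}$, then $I(S;C,Z)\leq\sigma_n/2$. The best guess of $S$ errs with probability $(1-\|V_s-V_{s'}\|)/2$. Fano's inequality gives $\|V_s-V_{s'}\|\leq\Theta(\sigma_n)$.

Finally, fix $s_0$ and use $f(v)=\Phi^{(n)}_v(s_0)$ in an additive cipher. Its leakage is at most $\log M-H(f(\bm K)|Z)=d(s_0)\leq\sigma_n$.
\hfill\IEEEQED

The min-entropy assumption entered only through $\beta_n(n^7M)\leq n^{-2}$. This weaker condition also holds, for large $n$, for each memoryless key with $H(K)>R$ and no side information.

The second consequence compares $\Phi^{(n)}$ with systems designed for a known key model. These competitors may use randomized encryption, as long as the key and the ciphertext determine the message.

\begin{corollary}\label{cor:compete}
Let $R'>R$. There is $c'=c'(q,R,R')$ such that for all large $n$, every key model $P$ and every competitor $\Phi'$ with key $\bm K$ and at least $2^{nR'}$ messages,
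\[
\Delta(\Phi^{(n)}|P)\leq h_\kappa-h+c'\bigl(\Delta(\Phi'|P)+n^{-1/2}\bigr).
\]
In particular, $\Delta(\Phi^{(n)}|P)\to0$ for each fixed $P$ for which vanishing leakage is attainable at some rate above $R$.
\end{corollary}

Appendix~\ref{app:compete} contains the proof. The converse shows that for $\rho>0$ the leakage cannot vanish uniformly over the class.

\begin{theorem}[Converse Coding Theorem]\label{th:converse}
Let $\rho\geq0$, $R<R'$ and $R'+2\rho\leq\log q$. Every sequence of ciphers $\Phi$, with ciphertext sets of any finite size, satisfies
\[
\liminf_{n\to\infty}\sup_{P\in\K_n^\circ(\rho,R')}\Delta(\Phi|P)\geq\Lambda(\rho),\qquad
\liminf_{n\to\infty}\sup_{P\in\K_n^\circ(\rho,R')}\tau(\Phi|P)\geq\Theta(\rho).
\]
If the ciphers are additive, the first limit inferior is at least $\rho$.
\end{theorem}

We prove Theorem~\ref{th:converse} in Section~\ref{sec:converse}. Together with Corollary~\ref{cor:upper}, it gives our main result.

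\begin{theorem}\label{th:main}
Let $\rho\geq0$, $0<R<R'$ and $R'+2\rho\leq\log q$. Then
\[
\lim_{n\to\infty}\Delta_n^*=\Lambda(\rho),\qquad
\lim_{n\to\infty}\tau_n^*=\Theta(\rho),\qquad
\lim_{n\to\infty}\Delta_n^{\rm add}=\rho .
\]
\end{theorem}

In this range, leakage at most $\delta$ can thus be guaranteed over the whole class for large $n$ if $\delta>\Lambda(\rho)$, and cannot if $\delta<\Lambda(\rho)$. The threshold does not depend on $q$, $R$ or $R'$, or on whether side information is allowed.

\begin{remark}\label{rem:range}
The converse needs some condition linking $\rho$ and $R'$. Suppose $R'>R+\frac12\log q$, let $n$ be even, and apply Theorem~\ref{th:direct} at length $n/2$ and rate $2R$. The half block has min-entropy at least $n(R'-\frac12\log q)$, so the last term of \eqref{eq:direct} vanishes. From $\sum_{i<n}h_i=H(\bm K|Z)\geq nR'$ and monotonicity we get $\log q-h_{n/2-1}\leq2(\log q-R')$. The proof of Corollary~\ref{cor:upper} then gives $\Delta_n^*\leq\Lambda(2(\log q-R'))+o(1)$ for every $\rho$. For fixed $\rho>0$, this is below $\Lambda(\rho)$ when $R'$ is close to $\log q$.
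\end{remark}

\section{Proofs of Theorems \ref{th:direct} and \ref{th:converse}}

We reduce each theorem to one proposition. The propositions are proved in Sections~\ref{sec:kraft} and~\ref{sec:plant}.

\subsection{Proof of Theorem \ref{th:direct}}\label{sec:direct}

\head{Choices of Parameters}
Put $L\coloneqq n^2$ and $T\coloneqq L+n-1$, so that a word in $\X^T$ has $L$ windows.

For a set $\A$ of size $a$, let $\mathcal N(\A)$ consist of the nonnegative vectors on $\A$ whose entries are multiples of $1/(aL)$ and sum to at most $1+1/L$. Rounding up each entry of a probability vector gives a member of $\mathcal N(\A)$. Counting integer vectors gives
\begin{equation}\label{eq:net}
|\mathcal N(\A)|=\binom{a(L+2)}{a}\leq\bigl(e(L+2)\bigr)^a .
\end{equation}

\head{Profiles}
A \emph{profile} consists of an integer $1\leq J\leq\kappa$, distinct messages $s_1,\dots,s_J$, and vectors
\[
p_{t,j}\in\mathcal N(\M)\quad(t\in[L],\ j\in[J]),\qquad
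Q_t(\cdot|u)\in\mathcal N(\X)\quad(t\in[L],\ u\in\X^\kappa).
\]
Given a profile and a cipher with $\C=\M$, we define for $v\in\X^n$
\[
Q_t(v)\coloneqq Q_t(v_n|v_{n-\kappa}^{n-1}),\qquad
G_t(v)\coloneqq\prod_{j=1}^JM\,p_{t,j}(\Phi_v(s_j)).
\]
The next proposition is a Kraft inequality. It says that biases in the ciphertexts can be used to compress the key beyond what a predictor of order $\kappa$ achieves.

\begin{proposition}\label{prop:kraft}
There is $c_1=c_1(q,R)$ such that for all large $n$ some cipher with $\C=\M$ has the following property. For every profile there is a set $\Exc\subseteq\X^n$ with $|\Exc|\leq n^7M$ and
\begin{equation}\label{eq:kraft}
\sum_{x\in\X^T}2^{-c_1\sqrt n\,(n+b(x))}\prod_{t=1}^LQ_t(x[t])\prod_{t:\,x[t]\notin\Exc}G_t(x[t])\leq1,
\end{equation}
where $b(x)\coloneqq|\{t\in[L]:x[t]\in\Exc\}|$.
\end{proposition}

\textit{Proof of Theorem \ref{th:direct}:}
Take the cipher of Proposition~\ref{prop:kraft}, and fix one set $\Exc$ for each profile. Let a key model and messages $s_1,\dots,s_J$ be given.

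Obtain $p_{t,j}$ by rounding up the conditional law $\bar p_{t,j}$ of $\Phi_{K[t]}(s_j)$ given $Z$. Obtain $Q_t(\cdot|u)$ by rounding up the conditional law of $K_{t+n-1}$ given $Z$ and given that the preceding $\kappa$ letters equal $u$. For impossible $u$, use any distribution. The resulting profile, and hence $\Exc$, is a finite-valued measurable function of $Z$.

Given $Z$, let $\widetilde K\in\X^T$ be the Markov chain of order $n-1$ whose windows have the same conditional laws as those of $K_1^T$. Put
\[
Y_t\coloneqq\sum_{j=1}^J\log\Bigl(M\bar p_{t,j}\bigl(\Phi_{\widetilde K[t]}(s_j)\bigr)\Bigr).
\]
Then $Y_t\leq\log G_t(\widetilde K[t])$ and $Y_t\leq J\log M$. The $\sigma$-field generated by $Z$ is shift invariant, so stationarity gives
\begin{equation}\label{eq:stat}
\E Y_t=\sum_jd(s_j),\qquad
\E\bigl[-\log Q_t(\widetilde K[t])\bigr]\leq h_\kappa,\qquad
\E\,b(\widetilde K)\leq L\beta,
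\end{equation}
where $\beta=\beta_n(n^7M)$. We now have
\begin{align*}
Lh_{n-1}&\sle{a}H(\widetilde K|Z)\\
&\sle{b}\E\Bigl[c_1\sqrt n\,(n+b(\widetilde K))-\sum_{t=1}^L\log Q_t(\widetilde K[t])-\sum_{t:\,\widetilde K[t]\notin\Exc}Y_t\Bigr]\\
&\sle{c}c_1n^{3/2}+Lh_\kappa-L\sum_jd(s_j)+(c_1\sqrt n+J\log M)L\beta .
\end{align*}
Step (a) is the chain rule. Step (b) is Gibbs' inequality, applied for each value of $Z$ to the subprobability vector in \eqref{eq:kraft}, together with $Y_t\leq\log G_t(\widetilde K[t])$. In step (c) we restored the omitted terms $Y_t$, each at most $J\log M$, and used \eqref{eq:stat}. Dividing by $L=n^2$ yields \eqref{eq:direct}.
\hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:converse}}\label{sec:converse}

The adversary will look only at a label $\xi(C)$ of the ciphertext. Any channel of total divergence below $\rho$ can be produced in this way on average.

\begin{proposition}\label{prop:plant}
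Let $R<R'$ and $R'+2\rho\leq\log q$. Let $W_1,\dots,W_J,\mu$ be distributions on a finite set $\A$, with $\mu$ positive and
\[
\sigma\coloneqq\sum_{j=1}^JD(W_j\|\mu)<\rho .
\]
For any sequence of ciphers and all large $n$, there are distinct messages $s_1,\dots,s_J$, a random map $\xi:\C\to\A$, and a model $P_\xi\in\K_n^\circ(\rho,R')$ for each value of $\xi$, such that
\[
\E W_j^\xi\to W_j\quad(j\in[J]),\qquad\E\mu^\xi\to\mu .
\]
Here $W_j^\xi$ is the law of $\xi(\Phi_{\bm K}(s_j))$ under $P_\xi$, and $\mu^\xi$ is the image under $\xi$ of the uniform distribution on $\C$.
\end{proposition}

\textit{Proof of Theorem \ref{th:converse}:}
The class contains the uniform memoryless key, so the case $\rho=0$ is trivial. Let $\rho>0$, and take $W$ and $\mu$ with $\sigma<\rho$. Letters of $\mu$-probability zero can be discarded. By data processing and the convexity of capacity in the channel,
\[
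\max_\xi\Delta(\Phi|P_\xi)\geq\E\,{\rm Cap}(W^\xi)\geq{\rm Cap}(\E W^\xi)\to{\rm Cap}(W).
\]
Since $\Lambda$ is continuous, the supremum of the right side over such $W$ is $\Lambda(\rho)$.

For $J=2$, the same argument gives $\max_\xi\tau(\Phi|P_\xi)\geq\|W_1-W_2\|-o(1)$. Take $\mu$ uniform on two letters and $W$ binary symmetric with crossover probability $a\leq1/2$. Then $\sigma=2(1-h_{\rm b}(a))$ and $\|W_1-W_2\|=1-2a$. Optimizing over $a$ gives $\Theta(\rho)$.

Now let the cipher be additive. A uniform message gives a uniform ciphertext, so $\Delta(\Phi|P_\xi)\geq\log M-H(f(\bm K))=d(s_1)$. Take $J=1$, $\A=\{0,1\}$, $W_1(1)=1$ and $\mu(1)=2^{-\sigma}$, with $0<\sigma<\rho$. By data processing and joint convexity of divergence,
\[
\max_\xi\Delta(\Phi|P_\xi)\geq\E\,D(W_1^\xi\|\mu^\xi)\geq D(\E W_1^\xi\|\E\mu^\xi)\to\sigma .
\]
Letting $\sigma\uparrow\rho$ completes the proof.
\hfill\IEEEQED

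\section{Proof of Proposition \ref{prop:kraft}}\label{sec:kraft}

There are doubly exponentially many profiles, so we need a doubly exponentially small failure probability for each. The following weighted form of the deletion lemma \cite{RR,JR} provides it. We include the short proof.

\begin{lemma}\label{lem:del}
Let $\{\Phi_v\}$ be independent random variables. Let $\{w_i\}$ be a finite family of nonnegative random variables, where $w_i$ is a function of $\{\Phi_v\}_{v\in D_i}$ and $|D_i|\leq L$. Suppose that $\Gamma>0$ and $\sum_i\E w_i\leq\Gamma/2$. Then for every integer $r\geq1$, with probability at least $1-2^{-r}$ there is a set $\Exc$ with
\[
|\Exc|\leq rL,\qquad\sum_{i:\,D_i\cap\Exc=\emptyset}w_i\leq\Gamma .
\]
\end{lemma}

\textit{Proof:}
Let $\Sigma$ be the sum of $w_{i_1}\cdots w_{i_r}$ over all sequences for which $D_{i_1},\dots,D_{i_r}$ are pairwise disjoint. Independence gives $\E\Sigma\leq(\Gamma/2)^r$. If no set $\Exc$ exists, the sum over each index exceeds $\Gamma$ whatever the preceding indices are, so $\Sigma\geq\Gamma^r$. Markov's inequality finishes the proof.
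\hfill\IEEEQED

\head{Random Construction of the Cipher}
Let $\Phi_v$, $v\in\X^n$, be independent uniform permutations of $\M$, and fix a profile. Each tuple of $J$ distinct ciphertexts is the image of $(s_1,\dots,s_J)$ with probability
\[
\frac1{M(M-1)\cdots(M-J+1)}\leq M^{-J}e^{\kappa^2/M}.
\]
Hence, for large $n$,
\begin{equation}\label{eq:EG}
\E G_t(v)\leq e^{\kappa^2/M}(1+1/L)^\kappa\leq e^{(\kappa+1)/L}.
\end{equation}

\head{Pieces of Walks}
The de Bruijn graph has vertex set $\X^{n-1}$. Each $v\in\X^n$ is an edge from $v_1^{n-1}$ to $v_2^n$. The windows of a word form a walk, and the walk determines the word. A \emph{trail} is a walk without repeated edges. Along a trail the factors $G_t$ are independent.

A \emph{piece} is a triple $(A,A',y)$. Here $A\subseteq[L]$ is nonempty, $A'\subseteq A$, and $y=(y_t)_{t\in A}$ is a trail when read in increasing order of $t$. The \emph{support} of the piece is $\{y_t:t\in A'\}$. Let $\iota(A)$ be the number of maximal intervals in $A$, and put $\theta\coloneqq L^{-2}$. The \emph{weight} of the piece is
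\[
\theta^{\iota(A)+|A\setminus A'|}\,\chi(y)\prod_{t\in A}Q_t(y_t)\prod_{t\in A'}G_t(y_t),
\]
where $\chi(y)=1$ if $y$ is closed and $\chi(y)=q^{-n}$ otherwise.

\begin{lemma}\label{lem:mean}
For large $n$, the expected total weight of all pieces is at most $\Gamma/2$, where $\Gamma\coloneqq4q^\kappa e^{\kappa+4}$.
\end{lemma}

\textit{Proof:}
By \eqref{eq:EG} and independence, the product of the factors $G_t$ in a piece has mean at most $e^{\kappa+1}$.

Fix $A$ and put $p=|A|$. The product $\prod_{t\in A}Q_t(y_t)$ depends only on the last $\kappa$ letters $u$ of the starting vertex and on the $p$ letters appended by the walk. For fixed $u$, its sum over those $p$ letters is at most $(1+1/L)^p\leq e$. There are $q^{n-1}$ starting vertices, so open trails contribute at most $e$ to $\sum_y\chi(y)\prod_tQ_t(y_t)$. A closed walk spells a word of period $p$, so it is determined by the appended letters. Summing over $u$ shows that closed trails contribute at most $eq^\kappa$.

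Next, $\sum_{A'\subseteq A}\theta^{|A\setminus A'|}\leq(1+\theta)^L\leq e$. A set $A$ is determined by its maximal intervals, and $[L]$ has at most $L^2$ intervals. Hence $\sum_A\theta^{\iota(A)}\leq(1+\theta)^{L^2}\leq e$. The product of these bounds is $(1+q^\kappa)e^{\kappa+4}\leq\Gamma/2$.
\hfill\IEEEQED

\begin{lemma}\label{lem:cycle}
For each $x\in\X^T$, the set $[L]$ can be partitioned into sets $A_0,A_1,\dots,A_\ell$, with $\ell\geq0$, such that:
\begin{itemize}
\item[a)] $(x[t])_{t\in A_i}$ is a nonempty closed trail for $i\geq1$, and is an open trail or empty for $i=0$;
\item[b)] $\sum_{i=0}^\ell\iota(A_i)\leq2\ell+1$.
\end{itemize}
\end{lemma}

\textit{Proof:}
Start with the walk of $x$. As long as the current walk has a nonempty closed segment of consecutive edges, remove a shortest one, and record its original time indices as the next set $A_i$. What remains is again a walk. The indices left at the end form $A_0$.

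If an edge occurs twice, the edges from its first occurrence up to, but excluding, its second form a closed segment. So a shortest closed segment repeats no edge, and neither does the final walk. This proves a).

The sum in b) is one plus the number of $t$ for which $t$ and $t+1$ lie in different parts. When such a pair is first separated, its members are adjacent in the current walk and exactly one of them is removed. Each removal therefore separates at most two pairs.
\hfill\IEEEQED

\textit{Proof of Proposition \ref{prop:kraft}:}
By \eqref{eq:net}, the logarithm of the number of profiles is at most
\[
\log\kappa+\kappa\log M+L(\kappa M+q^{\kappa+1})\log\bigl(e(L+2)\bigr)\leq n^3M
\]
for large $n$. Apply Lemmas~\ref{lem:del} and~\ref{lem:mean} with $r=n^4M$, and take a union bound. We obtain one cipher such that every profile has a set $\Exc$ of size at most $n^6M$ for which
\begin{equation}\label{eq:total}
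\text{the pieces whose supports avoid $\Exc$ have total weight at most $\Gamma$.}
\end{equation}
Put $p_0\coloneqq\lfloor\log M/\log q\rfloor$, which is of order $n$. Add to $\Exc$ all words in $\X^n$ that have a period at most $p_0$. There are at most $\sum_{p\leq p_0}q^p\leq2M$ of them. Then $|\Exc|\leq n^7M$, and \eqref{eq:total} still holds.

Fix a profile and a word $x$, and write $b=b(x)$. Turn each nonempty set $A_i$ of Lemma~\ref{lem:cycle} into a piece by taking $y_t=x[t]$ and $A_i'=\{t\in A_i:x[t]\notin\Exc\}$. This gives a nonempty list of at most $\ell+1$ pieces whose supports avoid $\Exc$. The product of their weights is at least
\[
q^{-n}\theta^{2\ell+1+b}\prod_{t=1}^LQ_t(x[t])\prod_{t:\,x[t]\notin\Exc}G_t(x[t]).
\]
Assign to any list of $i$ pieces whose supports avoid $\Exc$ the product of their weights times $(2\Gamma)^{-i}$. By \eqref{eq:total}, these numbers sum to at most $\sum_{i\geq1}2^{-i}=1$. Different words give different lists. Consequently,
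\[
\sum_{x\in\X^T}2^{-\alpha(x)}\prod_{t=1}^LQ_t(x[t])\prod_{t:\,x[t]\notin\Exc}G_t(x[t])\leq1,
\]
where
\[
\alpha(x)\coloneqq n\log q+4(2\ell+1+b)\log n+(\ell+1)\log(2\Gamma).
\]
It remains to bound $\ell$. At most $L/p_0=O(n)$ of the closed trails are longer than $p_0$. Each of the others consists of windows with a period at most $p_0$, and these lie in $\Exc$. Thus $\ell\leq O(n)+b$. Since $\log\Gamma=O(\sqrt n)$, we get $\alpha(x)\leq c_1\sqrt n\,(n+b)$, which proves \eqref{eq:kraft}.
\hfill\IEEEQED

\section{Proof of Proposition \ref{prop:plant}}\label{sec:plant}

We first draw a long uniform word and then label the ciphertexts to fit it. The key will be built from the posterior law of the word given the labels. Put $N\coloneqq\lfloor n^{3/2}\rfloor$ and $\eta\coloneqq(\rho-\sigma)/4$. Let $B$ be uniform on $\X^N$.

\head{Choice of the Messages}
For $x\in\X^N$, put
\[
\C_j(x)\coloneqq\{\Phi_{x[t]}(s_j):1\leq t\leq N-n+1\}.
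\]
Call $x$ \emph{separated} if $\C_1(x),\dots,\C_J(x)$ are pairwise disjoint. Suppose the distinct messages are drawn uniformly at random. For any keys $v,v'$ and any $i\neq j$, injectivity gives $\Pr\{\Phi_v(s_i)=\Phi_{v'}(s_j)\}\leq1/(M-1)$. We may therefore fix messages for which
\begin{equation}\label{eq:sep}
\Pr\{B\text{ is not separated}\}\leq\frac{J^2N^2}{M-1}\to0 .
\end{equation}

\head{The Planted Labeling}
Given $B=x$, label the ciphertexts independently. A ciphertext in $\bigcup_j\C_j(x)$ receives a label with law $W_j$, where $j$ is the least index of a set containing it. Every other ciphertext receives a label with law $\mu$. Write $p(\xi|x)$ for this conditional law, and call the joint law of $(B,\xi)$ the \emph{planted law}.

For an interval $I\subseteq[N]$, let $\nu(I)$ be the number of windows that meet $I$. Let $\pi_I(\cdot|\xi)$ be the posterior law of $B_I$.

\begin{lemma}\label{lem:post}
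Under the planted law, the event
\[
\mathcal G\coloneqq\bigl\{\pi_I(B_I|\xi)\leq q^{-|I|}2^{\nu(I)\sigma+2\eta n}\text{ for every interval }I\subseteq[N]\bigr\}
\]
has probability tending to one.
\end{lemma}

\textit{Proof:}
Fix $I$ and put $a=\nu(I)\sigma+\eta n$. Define $p_I(\xi|x)$ in the same way as $p(\xi|x)$, but using only the windows disjoint from $I$. It does not depend on $x_I$.

Condition on $B=x$, where $x$ is separated. Then $\log(p(\xi|x)/p_I(\xi|x))$ is a sum of independent terms $\log(W_j(\xi(z))/\mu(\xi(z)))$. There is one term for each $z\in\C_j(x)$ that arises only from windows meeting $I$, so there are at most $\nu(I)$ terms for each $j$. Such a term has mean $D(W_j\|\mu)$, and its absolute value is almost surely bounded by a constant depending only on $W$ and $\mu$. The sum has mean at most $\nu(I)\sigma$ and at most $JN$ terms. Hoeffding's inequality gives
\[
\Pr\{B\text{ is separated},\ p(\xi|B)>2^ap_I(\xi|B)\}\leq e^{-c_2\sqrt n},
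\]
where $c_2>0$ depends only on $W$, $\mu$ and $\eta$. Furthermore,
\begin{align*}
&\Pr\bigl\{p(\xi|B)\leq2^ap_I(\xi|B),\ \pi_I(B_I|\xi)>q^{-|I|}2^{a+\eta n}\bigr\}\\
&\qquad\leq2^a\sum_{x,\xi}q^{-N}p_I(\xi|x)\,\mathbf 1\bigl\{\pi_I(x_I|\xi)>q^{-|I|}2^{a+\eta n}\bigr\}\sle{a}2^{-\eta n}.
\end{align*}
To see (a), note that under the law $q^{-N}p_I(\xi|x)$, the word $x_I$ is uniform and independent of $\xi$. For each $\xi$, at most $q^{|I|}2^{-a-\eta n}$ values of $x_I$ satisfy the condition in the indicator.

A union bound over the at most $N^2$ intervals, together with \eqref{eq:sep}, proves the lemma.
\hfill\IEEEQED

\textit{Proof of Proposition \ref{prop:plant}:}
Let $\Xi$ be the set of labelings of positive probability with $\Pr\{\mathcal G|\xi\}\geq1/2$. By Lemma~\ref{lem:post} and Markov's inequality, $\Pr\{\xi\in\Xi\}\to1$. For $\xi\in\Xi$, let $\gamma_\xi$ be the law of $B$ given $\xi$ and $\mathcal G$. Under $\gamma_\xi$, every value of $B_I$ has probability at most
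\begin{equation}\label{eq:atom}
2q^{-|I|}2^{\nu(I)\sigma+2\eta n}.
\end{equation}
Concatenate a two-sided sequence of independent blocks with law $\gamma_\xi$, and shift it by an independent uniform phase in $\{0,\dots,N-1\}$. Let $P_\xi$ be the law of the resulting stationary key. It is ergodic: a shift-invariant event has probability zero or one for the sequence of independent blocks, and the same probability for every phase.

We check that $P_\xi\in\K_n^\circ(\rho,R')$ for large $n$. Conditioning on the phase and using \eqref{eq:atom} with $I=[N]$ gives
\[
h\geq\frac{H(\gamma_\xi)}N\geq\log q-\sigma-\frac{2\eta n+1}N\geq\log q-\rho .
\]
In particular $\rho(P_\xi)\leq\rho$. Given the phase, $K_1^n$ is of one of two kinds. It may occupy an interval $I$ of one block, and then $\nu(I)\leq2n$. Otherwise it consists of a suffix and a prefix of two independent blocks, whose values of $\nu$ add up to at most $n$. In both cases \eqref{eq:atom} gives
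\[
\max_v\Pr\{\bm K=v\}\leq4q^{-n}2^{2\sigma n+4\eta n}\leq2^{-n(\log q-2\rho)}\leq2^{-nR'}
\]
for large $n$, because $2\sigma+4\eta<2\rho$.

Finally, draw $\xi$ from its planted marginal conditioned on $\Xi$, and draw a block from $\gamma_\xi$. This joint law dominates the planted law pointwise on $\mathcal G\cap\{\xi\in\Xi\}$, an event of planted probability $1-o(1)$. The two laws are therefore within $o(1)$ in total variation.

With probability $1-O(n/N)$, the key $\bm K$ is a window of a single block, at a position independent of that block and of $\xi$. Under the planted law, given any separated value of $B$, the label $\xi(\Phi_{B[t]}(s_j))$ has law $W_j$ for every $t$. With \eqref{eq:sep}, this shows $\E W_j^\xi\to W_j$. Also, given $B$, all but at most $JN$ of the $|\C|\geq M$ labels have law $\mu$. Hence $\E\mu^\xi\to\mu$.
\hfill\IEEEQED

\section{Conclusions}

We considered stationary keys with per-letter dependence at most $\rho$ and block min-entropy at least $nR'$. For $R<R'\leq\log q-2\rho$, we found the limiting minimax leakage of deterministic ciphers of rate $R$ under the worst plaintext distribution. It is $\Lambda(\rho)$ for general ciphers and $\rho$ for additive ones. A per-letter property of the key thus determines the total leakage about an arbitrarily long plaintext.

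Two questions remain open. For $R'+2\rho>\log q$ our upper bounds still hold, but we do not know the exact value, and Remark~\ref{rem:range} shows that it can be smaller. Also, our cipher is a table of exponential size, and we do not know whether an efficiently computable cipher attains $\Lambda(\rho)$.

\appendix

\subsection{Proof of Property \ref{pr:Lambda}}\label{app:Lambda}

We call $\sum_jD(W_j\|\mu)$ the cost of the channel, and we may assume that $\mu$ is positive.

\head{Part a)}
We use the following result \cite{MR,SF}: on every binary-input channel, the uniform input achieves at least the fraction $(e\ln2)/2$ of capacity.

Let $\varphi(\lambda)=\lambda\log\lambda-(\lambda-1)\log e$, which is convex and nonnegative. For an input distribution $\pi$ and nonnegative numbers $\lambda_1,\dots,\lambda_J$, put
\[
F_\pi(\lambda)\coloneqq\sum_j\pi_j\varphi(\lambda_j)-\varphi\Bigl(\sum_j\pi_j\lambda_j\Bigr).
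\]
For $J=2$, the channel with Bernoulli rows of parameters $\epsilon\lambda_1$ and $\epsilon\lambda_2$ has mutual information $\epsilon F_\pi(\lambda)+O(\epsilon^2)$. Letting $\epsilon\to0$ in the quoted result gives
\[
F_\pi(\lambda)\leq\frac2{e\ln2}F_{(1/2,1/2)}(\lambda)\leq\frac1{e\ln2}\sum_j\varphi(\lambda_j).
\]
The outer inequality extends to every $J$. Indeed, by convexity, $F_\pi(\lambda)$ does not decrease when all the mass of $\pi$ is moved to the smallest and largest $\lambda_j$ with the mean kept fixed. Take $\lambda_j=W_j(a)/\mu(a)$ and average over $a$ with respect to $\mu$. The left side becomes the mutual information, and the sum on the right becomes the cost. This proves the upper bound.

For the lower bound, the binary erasure channel of capacity $\rho/2$ has cost $\rho$ when $\mu$ is the average of its rows.

\head{Continuity}
Monotonicity is clear. Erasing the output with probability $1-a$ multiplies both capacity and cost by $a$. Hence $a\Lambda(\rho)\leq\Lambda(a\rho)\leq\Lambda(\rho)$ for $0\leq a\leq1$. This gives continuity on $(0,\infty)$, and part a) gives continuity at zero.

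\head{Part b)}
Take Bernoulli rows of parameters $0$ and $2\epsilon$, and let $\mu$ be Bernoulli of parameter $\epsilon$. The cost is $2\epsilon+O(\epsilon^2)$. Using the second row with probability $1/e$ gives mutual information $2\epsilon/(e\ln2)+O(\epsilon^2)$. This matches the upper bound of part a).

\head{Part c)}
The noiseless channel with $J=\lfloor\rho/\log\rho\rfloor$ inputs has cost $J\log J\leq\rho$, which gives the lower bound.

For the upper bound, put $t=\log\rho-2\log\log\rho$ and $\epsilon=1/\log\rho$. At most $\rho/t$ rows have $D(W_j\|\mu)>t$. Let $\bar W$ be their average, or $\mu$ if there are none, and put $\mu'=\epsilon\mu+(1-\epsilon)\bar W$. Then
\[
{\rm Cap}(W)\leq\max_jD(W_j\|\mu')\leq\max\Bigl\{t+\log\frac1\epsilon,\ \log\frac{\rho}{t(1-\epsilon)}\Bigr\}=\log\rho-\log\log\rho+o(1).
\]
\hfill\IEEEQED

\subsection{Proof of Corollary \ref{cor:compete}}\label{app:compete}

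Put $\beta=\beta_n(n^7M)$, and let $\Exc(Z)$ be a list of at most $n^7M$ keys that attains it. Use $\Phi'$ with a uniform message $S$. Consider the event that decrypting $C$ with some key in $\Exc(Z)$ gives $S$. Under the joint law of $S$ and $(C,Z)$, it has probability at least $\beta$. Under the product of their marginals, it has probability at most $n^7M2^{-nR'}$.

Apply the Donsker--Varadhan inequality to $\lambda$ times the indicator of this event, with $\lambda=n(R'-R)/2$. It gives
\[
\Delta(\Phi'|P)\geq\lambda\beta-\log\bigl(1+2^\lambda n^7M2^{-nR'}\bigr).
\]
The last term is exponentially small, uniformly in $P$ and $\Phi'$. Hence, for large $n$,
\[
n\beta\leq\frac2{R'-R}\bigl(\Delta(\Phi'|P)+n^{-1/2}\bigr).
\]
Since $\Delta(\Phi^{(n)}|P)\leq\max_sd(s)$ and $h_{n-1}\geq h$, the claimed bound follows from \eqref{eq:direct} with $J=1$. For a fixed model we have $h_\kappa\to h$, which gives the last assertion.
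\hfill\IEEEQED

\end{document}
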